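\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ph}{\widehat{p}}

\title{Near--Optimal Histogram Density Estimation\\
Using a Left--to--Right Scan}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $p$ be any probability distribution on $[0,1)$, and let $\opt_k(p)$ be its
total variation distance from the class of histograms with $k$ bins. Chan,
Diakonikolas, Servedio and Sun proved that $\tilde O(k/\eps^2)$ samples and time
suffice to find a histogram with $O(k\log^2(1/\eps))$ bins at distance
$O(\opt_k(p))+\eps$ from $p$. We give a short elementary proof of this theorem,
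with $6k$ bins.

The proof rests on one observation. If $q$ is a histogram with $k$ bins, then
fewer than $3k$ cuts divide $[0,1)$ into cells inside which $q$ is constant and
predicts the empirical mass of every interval to within $(\|p-q\|_1+\eps)/k$.
Consequently a classical greedy scan, which makes each bin as long as a tolerance
allows, is already an agnostic learner. The only probabilistic inequality we quote
in the proof is a binomial tail bound, and distributions with atoms need no
separate treatment.
\end{abstract}

\section{Introduction}

A basic task in statistics is to summarize independent draws from an unknown
distribution by a histogram. The difficult part is to place the bins. Bins of equal
width or equal mass can miss the points where the density changes, and the target
distribution need not be a histogram at all. Chan, Diakonikolas, Servedio and
Sun~\cite{CDSS14} showed that good bins can nevertheless be found from a
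near-optimal number of draws in near-linear time. This paper is about the following
question:

\begin{quote}
\emph{Is it enough to go through the sample from left to right, and start a new bin
whenever the current one stops looking flat?}
\end{quote}

We show that it is, and that this leads to a very short proof of their theorem.

We use the terminology of \cite{CDSS14}. A distribution on $[0,1)$ is
\emph{$k$-flat} if its density is constant on each part of a partition of $[0,1)$
into at most $k$ intervals. We write $\dtv$ for total variation distance, and
$\opt_k(p)$ for the infimum of $\dtv(p,q)$ over all $k$-flat distributions $q$.

\begin{theorem}[Main]\label{thm:main}
There is an algorithm which, given an integer $k\ge1$, a parameter $\eps\in(0,1)$,
and $m=O\big((k/\eps^2)\log(2k/\eps)\big)$ independent draws from an arbitrary
distribution $p$ on $[0,1)$, runs in time $O(m\log m)$ and outputs a $6k$-flat
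distribution $h$. With probability at least $9/10$,
\[
\dtv(h,p)\le 91\cdot\opt_k(p)+\eps .
\]
\end{theorem}

This contains Theorem~1 of \cite{CDSS14}, which allows $\tilde O(k/\eps^2)$ draws
and time, $O(k\log^2(1/\eps))$ pieces, and any universal constant in place of $91$.
We have not optimized the constant; by the lower bound in \cite{CDSS14}, it cannot
be made smaller than $2$.

\medskip
\noindent{\bf Related work.}
The proof in \cite{CDSS14} merges and freezes intervals over logarithmically many
rounds, and bounds the error by unwinding the merges. It assumes that
$\opt_k(p)\le\eps$ and that $p$ has no heavy atoms. Two further reductions, one of
them a hypothesis selection tournament, remove these assumptions.

The simplest earlier proof we know of, and the closest to ours, is that of Acharya,
Diakonikolas, Li and Schmidt~\cite[Section~4.1]{ADLS17}, which is stated for
targets with a density. In each round their algorithm pairs up adjacent intervals,
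ranks the pairs by their discrepancy from flatness, and merges all but the worst
$O(k)$. The analysis applies the VC inequality to unions of $O(k)$ intervals and
divides the final intervals into classes. A merged interval containing a breakpoint
of the best histogram is traced back to the round that created it, and its error is
charged to the pairs left unmerged in that round. This gives $O(k)$ pieces from
$O(k/\eps^2)$ draws, with a much better approximation factor than ours. Later work
gives a top-down splitting algorithm for any fixed dimension~\cite{DLS18}, factors
arbitrarily close to $2$ for piecewise polynomials~\cite{HJOR22}, and a merging
algorithm for Hellinger distance based on a single-interval statistic~\cite{CL26}.

We take from \cite{ADLS17} the idea of judging a bin by its worst discrepancy on a
subinterval. Our simplification is to spread the error evenly \emph{before}
considering any algorithm (Lemma~\ref{lem:cuts}). The number of bins and the
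accuracy are then both read off from one set of cut points, in a few lines each.
There is no merge history, no classification of bins, no charging argument, and no
need for uniform convergence over unions of intervals.

The other ingredients are also known. Cutting a function of bounded variation into
pieces of equal variation is Kahane's argument for approximation with free knots
(see \cite[Section~3]{DeV98}). Equal-mass partitions and doubling guesses for
$\opt_k(p)$ both appear in \cite{CDSS14}. Our scan is a form of the cone method for
piecewise linear approximation~\cite{SG80} (see also \cite{OR81}), which has been
applied to empirical distribution functions to build database
indexes~\cite{GMBFK19}. The taut string method~\cite{DK04} also estimates a density
by differentiating a uniform approximation of the empirical distribution function.
To our knowledge, the agnostic guarantee for the scan and the resulting proof of
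Theorem~\ref{thm:main} are new.

\section{Preliminaries}\label{sec:prelims}

Distributions are Borel probability measures on $[0,1)$ and may have atoms. We
identify a step function $f$ with the measure $f(A)=\int_A f$. For finite measures
$p,q$, we write $|p-q|$ for the total variation measure of $p-q$ and $\|p-q\|_1$
for its total mass. For distributions, $\|p-q\|_1=2\dtv(p,q)$. An interval $J$ may
contain or omit either endpoint, and $|J|$ is its length. Given $m$ independent
draws from $p$, we let $\ph(A)$ be the fraction that lie in $A$. Arithmetic
operations and comparisons on real numbers have unit cost.

\medskip
\noindent{\bf Cutting into intervals of small mass.}
We will apply the following fact to two different measures.

\begin{fact}\label{fact:quantiles}
For every measure $\mu$ on $[0,1)$ of total mass $M<\infty$, there is a set of at
most $k-1$ points such that every interval $J$ avoiding them has $\mu(J)\le M/k$.
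\end{fact}

\begin{proof}
Take the quantiles $c_j=\min\{x\in[0,1):\mu([0,x])\ge jM/k\}$ for $1\le j<k$. Since
$\mu([0,c_j))\le jM/k\le\mu([0,c_j])$, each interval that remains when they are
removed has mass at most $M/k$.
\end{proof}

\noindent{\bf Sampling error on intervals of small mass.}
Bernstein's inequality for the binomial distribution (see
\cite[Chapter~2]{BLM13}) says that for any fixed set $A$ and any $t>0$,
\begin{equation}\label{eq:bernstein}
\Pr\big[\,|\ph(A)-p(A)|>t\,\big]\le 2\exp\Big(-\frac{mt^2}{2p(A)+2t/3}\Big).
\end{equation}
We need the following routine consequence.

\begin{lemma}\label{lem:sampling}
Let $0<\delta\le1$, $N=\lceil 4k/\delta\rceil$ and
$m=\lceil 16k\delta^{-2}\ln(20N^2)\rceil$. With probability at least $9/10$, every
interval $J$ with $p(J)\le 1/k$ satisfies $|\ph(J)-p(J)|\le\delta/k$.
\end{lemma}

\begin{proof}
We can generate the draws by applying the quantile function of $p$ to uniform
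draws. This function is nondecreasing, so the preimage of an interval $J$ is an
interval of length $p(J)$. It therefore suffices to treat uniform $p$.

Let $t=\delta/(2k)$. Consider the intervals of length at most $3/(2k)$ whose
endpoints are multiples of $1/N$. Almost surely no draw is such a multiple, so we
may ignore these points, and then there are at most $N^2$ such intervals. By
\eqref{eq:bernstein} and a union bound, $\ph$ is within $t$ of $p$ on all of them,
except with probability $2N^2e^{-m\delta^2/(16k)}\le1/10$. If $|J|\le1/k$, rounding
the endpoints of $J$ inwards and outwards gives two of these intervals,
$J^-\subseteq J\subseteq J^+$ (the first possibly empty), with lengths within
$2/N\le t$ of $|J|$. Hence
$|J|-2t\le\ph(J^-)\le\ph(J)\le\ph(J^+)\le|J|+2t$.
\end{proof}

\section{The algorithm and its analysis}

\subsection{Intuition for the algorithm}

Let $q$ be a $k$-flat distribution close to $p$. The $L_1$ distance between $q$ and
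another histogram with $O(k)$ bins is a sum of $O(k)$ differences of interval
masses. We can therefore afford an error of order $(\|p-q\|_1+\eps)/k$ per
interval.

On an arbitrary interval, the difference between $\ph$ and $q$ can be $k$ times
larger than this. But if we cut at the quantiles of $|p-q|$, each cell carries only
a $1/k$ share of the distance from $p$ to $q$. Cutting at the quantiles of $p$ does
the same for the sampling error. After we also cut at the breakpoints of $q$, the
sample looks flat within each cell, to exactly the precision we can afford. The
algorithm does not know these cells and does not need to, since a greedy scan opens
at most two bins per cell. The right tolerance is also unknown, so we double it
until the scan uses few bins.

\subsection{The algorithm}

\begin{definition}
A height $s\ge0$ \emph{$\tau$-fits} the open interval $(a,b)$ if
\[
\big|\,\ph(J)-s|J|\,\big|\le\tau
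\qquad\text{for every interval $J\subseteq(a,b)$ with left endpoint $a$.}
\]
\end{definition}

\begin{framed}
\noindent{\bf Algorithm {\tt Scan-histogram}:}

\smallskip
\noindent{\bf Input:} $k$, $\eps$, and independent draws from $p$.

\noindent{\bf Output:} a $6k$-flat distribution $h$.

\begin{enumerate}
\item Set $\delta=\eps/45$ and take $m$ draws, with $m$ as in
Lemma~\ref{lem:sampling}. Let $0=x_0<x_1<\dots<x_n=1$ be the distinct values drawn,
together with $0$ and $1$.

\item For $\tau=\delta/k,\ 2\delta/k,\ 4\delta/k,\dots$, run the following scan,
until some scan creates at most $6k$ bins.

\emph{Scan.} Start at $a=0$, and repeat while $a<1$:
\begin{enumerate}
\item Let $b$ be the largest $x_j>a$ such that some height $\tau$-fits $(a,x_j)$.
\item Create the bin $[a,b)$, set $f$ equal to such a height on it, and move $a$
to $b$.
\end{enumerate}

\item With $f$ from the last scan, output $h=f/\|f\|_1$ (or the uniform
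distribution if $f=0$).
\end{enumerate}
\end{framed}

Step 2(a) is well defined because $(x_i,x_{i+1})$ contains no draws, so the height
$0$ fits it.

\subsection{Analysis of the algorithm and proof of Theorem~\ref{thm:main}}

We begin with the running time.

\begin{lemma}\label{lem:time}
The algorithm can be implemented in time $O(m\log m)$.
\end{lemma}

\begin{proof}
Let $a=x_i$. The heights that fit $(a,x_{i+1})$ form the range
$[0,\tau/(x_{i+1}-a)]$. For $j>i$, moving the right endpoint from $x_j$ to
$x_{j+1}$ adds the constraints for $(a,x_j]\subseteq J\subseteq(a,x_{j+1})$. These
intervals all have the same empirical mass $w=\ph((a,x_j])$, so the new constraints
amount to
\[
\frac{w-\tau}{x_j-a}\le s\le\frac{w+\tau}{x_{j+1}-a}.
\]
Thus the range of fitting heights only shrinks, and it can be updated in constant
time. We close the bin when we reach $1$ or when the next update would empty the
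range. A scan therefore takes time $O(m)$. Once $\tau\ge1$ the height $0$ fits
$(0,1)$, so there are $O(\log(k/\delta))=O(\log m)$ scans. Sorting takes time
$O(m\log m)$.
\end{proof}

From now on, assume that the event of Lemma~\ref{lem:sampling} holds. Fix any
$k$-flat distribution $q$, and put
\[
\tau^*=\frac{\|p-q\|_1+\delta}{k}.
\]
The next lemma is the key observation.

\begin{lemma}\label{lem:cuts}
There is a set $S$ of fewer than $3k$ points such that, on every interval $J$
avoiding $S$, the density $q$ is constant and $|\ph(J)-q(J)|\le\tau^*$.
\end{lemma}

\begin{proof}
Let $S$ consist of the at most $k-1$ breakpoints of $q$, together with the points
that Fact~\ref{fact:quantiles} gives for $\mu=p$ and for $\mu=|p-q|$. If $J$ avoids
$S$, then $q$ is constant on $J$ and $|p(J)-q(J)|\le\|p-q\|_1/k$. Also
$p(J)\le1/k$, so $|\ph(J)-p(J)|\le\delta/k$.
\end{proof}

This set controls both the tolerance at which the algorithm stops and its error.

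\begin{lemma}\label{lem:stop}
The last scan has $\tau\le2\tau^*$.
\end{lemma}

\begin{proof}
The tolerance starts at $\delta/k\le\tau^*$ and doubles, so it suffices to show
that a scan with $\tau\ge\tau^*$ creates at most $6k$ bins. Let $[a,b)$ and $[b,c)$
be consecutive bins of such a scan. Then $(a,c)$ contains a point of $S$.
Otherwise, by Lemma~\ref{lem:cuts}, the constant value of $q$ on $(a,c)$ would
$\tau$-fit $(a,c)$, contradicting the choice of $b$. Grouping the bins into
disjoint consecutive pairs shows that there are at most $2|S|+1\le6k$ of them.
\end{proof}

\begin{lemma}\label{lem:error}
The function $f$ from the last scan satisfies $\|f-q\|_1\le45k\tau^*$.
\end{lemma}

\begin{proof}
Removing $S$ and the endpoints of the bins from $[0,1)$ leaves at most $9k$ open
intervals. Let $J=(u,v)$ be one of them, and let $[a,b)$ be its bin. Since
$J=(a,v)\setminus(a,u]$ and the height of $f$ $\tau$-fits $(a,b)$, we have
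$|f(J)-\ph(J)|\le2\tau$. Both $f$ and $q$ are constant on $J$, so
Lemmas~\ref{lem:cuts} and~\ref{lem:stop} give
\[
\int_J|f-q|=|f(J)-q(J)|\le|f(J)-\ph(J)|+|\ph(J)-q(J)|\le2\tau+\tau^*\le5\tau^*.
\]
Summing over $J$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The sample size and the number of pieces are as claimed by construction, and
Lemma~\ref{lem:time} gives the running time. Whether or not $f=0$, we have
$\|h-f\|_1=\big|1-\|f\|_1\big|\le\|f-q\|_1$. Hence, by Lemma~\ref{lem:error},
\[
\dtv(h,q)=\tfrac12\|h-q\|_1\le\|f-q\|_1\le45\big(\|p-q\|_1+\delta\big)
=90\,\dtv(p,q)+\eps,
\]
and so $\dtv(h,p)\le91\,\dtv(p,q)+\eps$. The event of Lemma~\ref{lem:sampling} has
probability at least $9/10$, and neither it nor $h$ depends on $q$. Taking the
infimum over $k$-flat $q$ completes the proof.
\end{proof}

\subsection{Removing the logarithm from the sample size}

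We close with a remark that is not needed for Theorem~\ref{thm:main}. If one quotes
two more classical results, the same algorithm works with $O(k/\eps^2)$ draws,
matching \cite{ADLS17}. The first is the VC inequality~\cite{DL01}, by which
$\mathbb E\sup_A|\ph(A)-p(A)|=O(\sqrt{k/m})$ when $A$ ranges over unions of at most
$k$ intervals. The second is Gallai's interval theorem: if a family of compact
subintervals of $[0,1]$ has no $k$ pairwise disjoint members, then some set of at
most $k-1$ points meets every member.

Call an interval $J$ \emph{bad} if $|\ph(J)-p(J)|>\delta/k$. We used
Lemma~\ref{lem:sampling} only to find at most $k-1$ points, the quantiles of $p$,
that meet every bad interval. For a suitable $m=\Theta(k/\delta^2)$, Markov's
inequality shows that the supremum above is at most $\delta/2$ with probability at
least $9/10$. In that event there are no $k$ disjoint bad intervals. If there were,
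then either those with $\ph(J)>p(J)$ or those with $\ph(J)<p(J)$ would have a union
with error above $\delta/2$. By continuity of measure, every bad interval contains
a compact bad interval, so Gallai's theorem supplies the required points.

\end{document}
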